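# How Much 2-Monotonicity Does the Extragradient Algorithm Need? An Exact Threshold for the Self-Adaptive Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem's double inertial extragradient algorithm for generalized mixed equilibrium problems uses a self-adaptive step size with a parameter $\chi\in(0,1)$, and its analysis assumes a 2-monotone bifunction. We ask how much of this assumption is needed. Let $\sigma\in[0,\infty]$ be the Brézis–Browder angle constant of the maximal monotone operator associated with the bifunctions. If $\chi\sigma\le1$, the algorithm converges strongly for every monotone Lipschitz forward operator, provided a common solution exists. If $\chi\sigma>1$, it fails on a strongly monotone problem built from finitely many copies of the given bifunctions and finitely many free variables, for a suitable large initial step and an open set of starting points. Thus all $\chi\in(0,1)$ work on all such products exactly when the operator is 3-cyclically monotone. For a constant step $r$, a Lipschitz constant $L$ and $\sigma\ge1$, we prove convergence when $rL<\sqrt{2\sigma-1}/\sigma$. This bound is optimal within a factor 2 as $\sigma\to\infty$.

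**Key words.** Generalized mixed equilibrium problem; extragradient method; 2-monotone bifunction; angle-bounded operator; self-adaptive step size.

**AMS Subject Classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $T,\psi:C\times C\to\mathbb R$ and $G:H\to H$, put
$$\Phi(x,y)=T(x,y)+\psi(y,x)-\psi(x,x).$$
The generalized mixed equilibrium problem asks for $x\in C$ such that
$$\Phi(x,y)+\langle Gx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $GMEP(T,\psi,G)$, and the fixed point set of a mapping $M$ by $F(M)$.

Building on Farid [8] and Husain and Asad [10], Bnouhachem [5] proposed an inertial method for finding a point of $F(M)\cap GMEP(T,\psi,G)$. Its core is Korpelevich's step [11], with the projection replaced by the resolvent $S_r$ of $\Phi$:
$$z=S_r(c-rGc),\qquad u=S_r(c-rGz).\tag{1.2}$$
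The step size is updated by a rule of the type introduced in [12], with a parameter $\chi\in(0,1)$. The analysis in [5] assumes that $T$ is 2-monotone and that $\psi$ is generalized skew-symmetric. Together these give the 2-monotonicity of $\Phi$:
$$\Phi(x,y)+\Phi(y,w)+\Phi(w,x)\le0,\qquad\forall x,y,w\in C.\tag{1.3}$$

The same hypothesis appears for inclusions $0\in Bx+Gx$, under the name of 3-cyclic monotonicity of $B$. Tran-Dinh [15] and Tran-Dinh and Nguyen-Trung [16] prove convergence rates for (1.2) under it. Upadhyaya, Latafat and Giselsson [18, Remark 2.6] do the same for their Lyapunov analysis. They also exhibit two skew $2\times2$ matrices for which (1.2) diverges with $rL=0.9$ [18, Example B.2]. So monotonicity alone is not enough for (1.2), although it is enough for Tseng's method [17]. To our knowledge, the range between these two hypotheses has not been studied. This suggests the following question.

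*For a given pair $(T,\psi)$, which values of $\chi$ make the algorithm converge? Is the three-point condition really needed?*

The answer depends on one number, the angle constant $\sigma(B)$ of Brézis and Browder [6], where $B$ is the operator whose resolvent is $S_r$. Condition (1.3) implies $\sigma(B)\le1$. For monotone Lipschitz $G$ we prove the following.

- If $\chi\sigma(B)\le1$ and a common solution exists, the algorithm converges strongly (Theorem 4.1). Equality is allowed.
- If $\chi\sigma(B)>1$, the algorithm can be trapped near a cycle on a finite product of copies of $(T,\psi)$ with extra free variables, for a suitable large initial step (Theorem 4.2). This holds for *every* such pair, linear or not, smooth or not. Hence convergence on all products characterizes the inequality $\chi\sigma(B)\le1$ (Corollary 4.3).
- With constant steps, the largest safe value of $rL$ over all $B$ with $\sigma(B)\le\sigma$ lies between $(\sqrt2-o(1))/\sqrt\sigma$ and $(2\sqrt2+o(1))/\sqrt\sigma$ as $\sigma\to\infty$. For a matrix $B$ with $\sigma(B)=\infty$, no positive range of $rL$ is safe on $B\times B$ (Theorems 4.1 and 4.4).

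The main difficulty is the converse. All that is known about $B$ is one triple of points violating an inequality, and this triple must sustain a whole orbit. We use it in a different copy of $B$ at each iteration, while the free variables move with velocities that form a regular simplex. The general plan of prescribing a cycle and then interpolating an operator comes from the performance estimation literature [9, 13].

## 2 Preliminaries

The following standard conditions are in force throughout. They follow from Assumption 2.1 of [5], and they do not include (1.3).

**Assumption 2.1.** For all $x,y,w\in C$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tw+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [4, 7]. *For $r>0$ and $x\in H$ there is a unique $w=S_rx\in C$ such that $\Phi(w,y)+\frac1r\langle y-w,w-x\rangle\ge0$ for all $y\in C$.*

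Define $Bx=\emptyset$ for $x\notin C$, and
$$Bx=\{x^*\in H:\ \Phi(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in C\}\qquad\text{for }x\in C.$$
By (A2), $B$ is monotone. By Lemma 2.1, $S_r=(I+rB)^{-1}$ is defined on all of $H$, so $B$ is maximal monotone. Moreover $GMEP(T,\psi,G)=(B+G)^{-1}0$. The proofs in Sections 3 and 4 use only maximal monotonicity, so they apply to any maximal monotone $B$.

We use the following facts from [3].

- $S_r$ is firmly nonexpansive, and
$$\|S_sx-S_rx\|\le\frac{|s-r|}{r}\|x-S_rx\|.\tag{2.1}$$
- If $G:H\to H$ is monotone and Lipschitz, then $B+G$ is maximal monotone. Its graph is therefore sequentially weak–strong closed.
- If $M$ is nonexpansive, then $I-M$ is demiclosed at 0.

**Definition 2.1** [6]. The *angle constant* $\sigma(B)$ is the least $\sigma\ge0$ such that
$$\langle u^*-p^*,p-z\rangle\le\sigma\langle u^*-z^*,u-z\rangle\tag{2.2}$$
whenever $p^*\in Bp$, $z^*\in Bz$ and $u^*\in Bu$. If no such $\sigma$ exists, then $\sigma(B)=\infty$. When $\sigma(B)<\infty$, the operator $B$ is called *angle-bounded*.

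The next lemma is classical in substance (cf. [1, 6]). We write $B^+$ and $B^-$ for the symmetric and skew parts of a matrix $B$.

**Lemma 2.2.**

*(i) $\sigma(B)\le1$ if and only if $B$ is 3-cyclically monotone. This holds if $\Phi$ satisfies (1.3). If $\Phi(x,y)=\langle Ex,y-x\rangle$ for a mapping $E$, it is equivalent to (1.3).*

*(ii) If $B$ is a matrix and $B^+$ is positive definite, then*
$$\sigma(B)=\tfrac14\big(1+\|(B^+)^{-1/2}B^-(B^+)^{-1/2}\|^2\big).$$

*(iii) A monotone matrix $B$ has $\sigma(B)=\infty$ if and only if there is a vector $v$ with $B^+v=0$ and $B^-v\ne0$.*

*Proof.* (i) For $\sigma=1$, inequality (2.2) reads
$$\langle u^*,p-u\rangle+\langle p^*,z-p\rangle+\langle z^*,u-z\rangle\le0,$$
which is 3-cyclic monotonicity. The left side is at most $\Phi(u,p)+\Phi(p,z)+\Phi(z,u)$. In the last case $Ex\in Bx$, and these choices give equality.

(ii) Put $d=u-z$, $v=u-p$, $d'=(B^+)^{1/2}d$ and $K=(B^+)^{-1/2}B^-(B^+)^{-1/2}$. Then
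$$\sup_v\langle Bv,d-v\rangle=\tfrac14\|(I-K)d'\|^2=\tfrac14(\|d'\|^2+\|Kd'\|^2),\qquad\langle Bd,d\rangle=\|d'\|^2.$$

(iii) If such a $v$ exists, take $d=B^-v$. Then $\langle B(tv),d-tv\rangle=t\|d\|^2$ is unbounded in $t$. Otherwise $B$ vanishes on $\ker B^+$ and leaves its orthogonal complement invariant, and (ii) applies there. □

For $N\ge1$ let $H_N=H^N\times\mathbb R^N$. On $C^N\times\mathbb R^N$ define
$$T_N(x,y)=\sum_{i=1}^NT(x^i,y^i),\qquad\psi_N(x,y)=\sum_{i=1}^N\psi(x^i,y^i),$$
where $x^i$ is the $i$-th $H$-component of $x$. We call $(T_N,\psi_N)$ the *$N$-th product* of $(T,\psi)$. It satisfies Assumption 2.1, and its operator is $B_N=B\times\dots\times B\times0$. Summing (2.2) over the components gives $\sigma(B_N)\le\sigma(B)$.

**Lemma 2.3.** *Let $(v_i,g_i)$ be finitely many pairs in a Hilbert space with $\langle g_i-g_j,v_i-v_j\rangle>0$ for $i\ne j$. For every sufficiently small $\mu>0$ there are $\varrho>0$ and an everywhere defined, Lipschitz, $\mu$-strongly monotone $G$ such that the closed balls of radius $\varrho$ about the $v_i$ are pairwise disjoint and*
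$$Gv=g_i+\mu(v-v_i)\qquad\text{whenever }\|v-v_i\|\le\varrho.$$

*Proof.* For small $\mu$, the vectors $g_i'=g_i-\mu v_i$ satisfy the same strict inequalities. Hence there are $\varrho,e>0$ such that
$$\langle g_i'-g_j',v-v'\rangle>e\|g_i'-g_j'\|^2$$
for $i\ne j$, for $v$ in the $i$-th ball and $v'$ in the $j$-th. So the balls are disjoint, and the map equal to $v-2eg_i'$ on the $i$-th ball is nonexpansive on their union. By the Kirszbraun–Valentine theorem [3] it has a nonexpansive extension $R$ to the whole space. Take $G=(I-R)/(2e)+\mu I$. □

**Lemma 2.4** [14]. *Let $\alpha_n\ge0$, $\omega_n\in(0,1)$, $\sum\omega_n=\infty$ and $\alpha_{n+1}\le(1-\omega_n)\alpha_n+\omega_n\vartheta_n$. Suppose that $\limsup_j\vartheta_{n_j}\le0$ for every subsequence with $\liminf_j(\alpha_{n_j+1}-\alpha_{n_j})\ge0$. Then $\alpha_n\to0$.*

## 3 Main result

Let $h:H\to H$ be a contraction with factor $k\in[0,1)$, and let $M,A,D:H\to H$ be nonexpansive. The parameters satisfy:

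(a) $\delta_n,\beta_n,\lambda_n>0$, $\delta_n+\beta_n+\lambda_n=1$ and $\liminf\beta_n\lambda_n>0$;

(b) $\epsilon_n\ge0$ and $\epsilon_n/\delta_n\to0$;

(c) $\delta_n\to0$ and $\sum\delta_n=\infty$;

(d) $\tau_n,\rho_n\ge0$, $\sum\tau_n<\infty$ and $\rho_n\to0$.

The problem satisfies:

(C1) $G:H\to H$ is monotone and $L$-Lipschitz for some $L>0$;

(C2) $\Omega=F(M)\cap GMEP(T,\psi,G)\ne\emptyset$.

**Algorithm 3.1** [5].

*Step 0.* Fix $\chi\in(0,1)$, $r_1>0$ and $t_0,t_1\in H$.

*Step 1.* Take $\theta_n,\varpi_n\ge0$ with $\max\{\theta_n,\varpi_n\}\|t_n-t_{n-1}\|\le\epsilon_n$, and set
$$c_n=t_n+\theta_n(At_n-At_{n-1}),\qquad d_n=t_n+\varpi_n(Dt_n-Dt_{n-1}).$$

*Step 2.* Set $z_n=S_{r_n}(c_n-r_nGc_n)$.

*Step 3.* Set $u_n=S_{r_n}(c_n-r_nGz_n)$.

*Step 4.* Set $t_{n+1}=\delta_nh(d_n)+\beta_nu_n+\lambda_nMu_n$ and
$$r_{n+1}=\begin{cases}\min\Big\{\dfrac{(\chi+\rho_n)(\|c_n-z_n\|^2+\|u_n-z_n\|^2)}{2\langle Gc_n-Gz_n,u_n-z_n\rangle},\ r_n+\tau_n\Big\}&\text{if }\langle Gc_n-Gz_n,u_n-z_n\rangle>0,\\ r_n+\tau_n&\text{otherwise.}\end{cases}\tag{3.1}$$

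By the *plain iteration* we mean Steps 2 and 3 with $c_n=t_n$ and $t_{n+1}=u_n$. For it we take $M=I$. Either method may also be run with a constant step in place of (3.1).

**Remark 3.1.** In [5] the second resolvent is taken over a set $Q_n$, defined by an inequality involving $T(z_n,x)$ and $\psi(x,z_n)$. These terms are defined only for $x\in C$, and every $x\in C$ satisfies that inequality. We therefore take $Q_n=C$. Step 1 is the bound on the inertial terms used in [5, Remark 3.2], and we omit the stopping test. Finally, [5] considers uniformly continuous $G$. We assume Lipschitz continuity, which keeps $r_n$ away from zero. Rule (3.1) does not need the value of $L$.

**Lemma 3.1.** *Under rule (3.1), $r_n$ converges to a positive limit, and*
$$2r_{n+1}\langle Gc_n-Gz_n,u_n-z_n\rangle\le(\chi+\rho_n)(\|c_n-z_n\|^2+\|u_n-z_n\|^2).\tag{3.2}$$

*Proof.* Inequality (3.2) is immediate from (3.1). The fraction in (3.1) is at least $\chi/L$, so $r_n\ge\min\{r_1,\chi/L\}$. The sequence $r_n-\sum_{j<n}\tau_j$ is nonincreasing and bounded below, so $r_n$ converges. □

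**Lemma 3.2.** *Let $\sigma(B)\le\sigma<\infty$ and $p\in GMEP(T,\psi,G)$. If $z,u$ are given by (1.2), then*
$$\|u-p\|^2\le\|c-p\|^2-\|c-z\|^2-(2\sigma-1)\|u-z\|^2+2\sigma r\langle Gc-Gz,u-z\rangle.\tag{3.3}$$

*Proof.* We have
$$p^*=-Gp\in Bp,\qquad z^*=\frac{c-z}{r}-Gc\in Bz,\qquad u^*=\frac{c-u}{r}-Gz\in Bu.$$
Since $G$ is monotone,
$$2r\langle u^*-p^*,p-z\rangle\ge2\langle c-u,p-z\rangle=\|u-p\|^2-\|c-p\|^2+\|c-z\|^2-\|u-z\|^2.$$
Also $r\langle u^*-z^*,u-z\rangle=r\langle Gc-Gz,u-z\rangle-\|u-z\|^2$. Substituting both relations into (2.2) gives (3.3). □

We consider two regimes.

**(I)** The steps follow (3.1), and $\chi\sigma(B)\le1$.

**(II)** The steps are constant, $r_n\equiv r>0$, and $rL<\sqrt{2\sigma-1}/\sigma$ for some finite $\sigma\ge\max\{1,\sigma(B)\}$.

**Lemma 3.3.** *In either regime there are $\kappa>0$ and $n_0$ such that, for $n\ge n_0$ and $p\in GMEP(T,\psi,G)$,*
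$$\|u_n-p\|^2\le\|c_n-p\|^2-\kappa\big(\|c_n-z_n\|^2+\|u_n-z_n\|^2\big).\tag{3.4}$$

*Proof.* Write $a=\|c_n-z_n\|$ and $b=\|u_n-z_n\|$. Let $s$ be the last term of (3.3) at step $n$. We need a lower bound for $a^2+(2\sigma-1)b^2-s$.

In regime (II), $s\le2\sigma rLab$. The form $a^2+(2\sigma-1)b^2-2\sigma rLab$ is positive definite, which proves (3.4).

In regime (I), take $\sigma=1/\chi>1$. By Lemma 3.1,
$$s\le\pi_n(a^2+b^2),\qquad\pi_n=\frac{(\chi+\rho_n)r_n}{\chi r_{n+1}}\to1.$$
By (C1), we also have $s\le2\sigma r_nLab\le\frac12a^2+\Gamma b^2$, where $\Gamma=2\sigma^2L^2\sup_nr_n^2$. Averaging these two bounds with weights $1-\nu$ and $\nu$ gives
$$a^2+(2\sigma-1)b^2-s\ge\Big(1-(1-\nu)\pi_n-\frac\nu2\Big)a^2+\big(2\sigma-1-(1-\nu)\pi_n-\nu\Gamma\big)b^2.$$
The two coefficients tend to $\nu/2$ and $2(\sigma-1)+\nu(1-\Gamma)$. Both limits are positive for small $\nu>0$. □

The next lemma turns a single violation of (2.2) into a periodic orbit. In it, and in Theorem 4.2, the step (1.2) is taken with the resolvent of $B_N$. Indices $i,j$ are read modulo $N$, and $\iota_j:H\to H_N$ is the embedding onto the $j$-th copy of $H$.

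**Lemma 3.4.** *Let $\chi\in(0,1)$, $0\in B0$, $z^*\in Bz$ and $u^*\in Bu$. Put*
$$\gamma=-\langle u^*,z\rangle,\qquad m=\langle u^*-z^*,u-z\rangle,$$
*and suppose that $\chi\gamma>m$. Then there is $N\ge3$ such that, for every sufficiently large $r$, there exist points $X_j,Z_j\in H_N$, numbers $\varrho>0$ and $0<\mu\le1/(4r)$, and a Lipschitz, $\mu$-strongly monotone $G:H_N\to H_N$ with the following properties.*

*(i) $G0=0$. The closed balls of radius $\varrho$ about the $2N+1$ points $0,X_j,Z_j$ are pairwise disjoint, and $G-\mu I$ is constant on each of them.*

*(ii) $X_j-rGX_j=Z_j+r\iota_jz^*$ and $X_j-rGZ_j=X_{j+1}+r\iota_ju^*$. The step (1.2) sends $c=X_j$ to $Z_j$ and then to $X_{j+1}$. Moreover, $X_{j+1}-Z_j=\iota_j(u-z)$.*

*(iii) $2r\langle GX_j-GZ_j,X_{j+1}-Z_j\rangle<\chi\big(\|X_j-Z_j\|^2+\|X_{j+1}-Z_j\|^2\big)$.*

*Proof.* Since $m\ge0$, we have $\gamma>m/\chi\ge m\ge0$. Choose $\ell$ and then $N\ge3$ such that
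$$\frac{2m}{\chi}<\ell':=\ell\Big(1-\frac1N\Big)<\ell<2\gamma.\tag{3.5}$$

*The free variables.* Let $e_j$ be the standard basis of $\mathbb R^N$, let $\mathbf 1=\sum_je_j$, and let $\Pi$ be the cyclic shift $\Pi e_j=e_{j+1}$. Put $w_j=\sqrt\ell\,(e_j-\mathbf 1/N)$. Then $\|w_j\|^2=\ell'$, and $\|w_i-w_j\|^2=2\ell$ for $i\ne j$.

The map $I-\Pi$ is invertible on $\mathbf 1^\perp$. So there are $x_j\in\mathbf 1^\perp$ with $x_{j+1}=\Pi x_j$ and $x_j-x_{j+1}=w_j$. Since $\Pi$ is orthogonal, every $v$ satisfies
$$\langle v-\Pi v,v\rangle=\tfrac12\|v-\Pi v\|^2=-\langle v-\Pi v,\Pi v\rangle.$$
Taking $v=x_j$ and $v=x_i-x_j$ gives, for $i\ne j$,
$$\langle w_j,x_j\rangle=\frac{\ell'}2=-\langle w_j,x_{j+1}\rangle,\qquad\langle w_i-w_j,x_i-x_j\rangle=\ell=-\langle w_i-w_j,x_{i+1}-x_{j+1}\rangle.\tag{3.6}$$
For $i\ne j$ we also have $\langle w_i-w_j,w_j\rangle=-\ell$. Hence, for all $i,j$,
$$\langle w_i-w_j,x_i-x_{j+1}\rangle=0.\tag{3.7}$$

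*The cycle.* Define
$$X_j=\iota_{j-1}u+(0,\sqrt r\,x_j),\qquad Z_j=\iota_jz+(0,\sqrt r\,x_{j+1}),$$
and prescribe the values
$$g(0)=0,\qquad g(X_j)=\frac{X_j-Z_j}{r}-\iota_jz^*,\qquad g(Z_j)=\frac{X_j-X_{j+1}}{r}-\iota_ju^*.$$
The $\mathbb R^N$-components of $g(X_j)$ and $g(Z_j)$ both equal $w_j/\sqrt r$. Their $H^N$-components are $-\iota_jz^*+O(1/r)$ and $-\iota_ju^*+O(1/r)$, respectively.

Write $[V,W]=\langle g(V)-g(W),V-W\rangle$, and let $1_{i=j}$ denote the Kronecker symbol. By (3.6) and (3.7), as $r\to\infty$,
$$\begin{aligned}
[X_j,0]&\to\ell'/2,\\
[Z_j,0]&\to\gamma-\ell'/2,\\
[Z_i,Z_j]&\to2\gamma-\ell&&(i\ne j),\\
[X_i,X_j]&\to\ell+(1_{i=j-1}+1_{j=i-1})\langle z^*,u\rangle&&(i\ne j),\\
[X_i,Z_j]&\to\gamma+1_{i=j}\langle z^*,z\rangle+1_{j=i-1}\langle u^*,u\rangle&&(\text{all }i,j).
\end{aligned}$$
Since $0\in B0$, we have $\langle z^*,z\rangle\ge0$ and $\langle u^*,u\rangle\ge0$. Expanding $m$ gives
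$$\langle z^*,u\rangle=\langle u^*,u\rangle+\langle z^*,z\rangle+\gamma-m>0.$$
Together with (3.5), this shows that all five limits are positive. For large $r$, Lemma 2.3 therefore yields an extension $G$ of $g$ satisfying (i), with $\mu$ as small as we wish.

The identities in (ii) follow from the definitions. They describe the step (1.2) because $\iota_jz^*\in B_NZ_j$ and $\iota_ju^*\in B_NX_{j+1}$.

Finally, the left side of (iii) equals $2\|u-z\|^2+2rm$, and the right side is at least $\chi r\ell'$. By (3.5), (iii) holds for large $r$. □

## 4 Convergence Analysis

The set $\Omega$ is closed and convex, so there is a unique $\tilde t$ with $\tilde t=P_\Omega h(\tilde t)$. Once Lemma 3.3 is available, sufficiency follows by the usual viscosity argument, as in [5].

**Theorem 4.1.** *Assume (a)–(d), (C1), (C2), and either regime (I) or regime (II). Then Algorithm 3.1 converges strongly to $\tilde t$. The plain iteration converges weakly to a solution of (1.1).*

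*Proof.* Step 1 gives $\|c_n-t_n\|\le\epsilon_n$ and $\|d_n-t_n\|\le\epsilon_n$. By (3.4), for $n\ge n_0$,
$$\|t_{n+1}-\tilde t\|\le\big(1-(1-k)\delta_n\big)\|t_n-\tilde t\|+\delta_n\Big(\|h(\tilde t)-\tilde t\|+\frac{\epsilon_n}{\delta_n}\Big).$$
Hence $\{t_n\}$ is bounded, and so are $\{c_n\}$, $\{d_n\}$, $\{z_n\}$ and $\{u_n\}$.

Put $\alpha_n=\|t_n-\tilde t\|^2$. By (b), both $\|c_n-\tilde t\|^2$ and $\|d_n-\tilde t\|^2$ are at most $\alpha_n+o(\delta_n)$. Apply the inequality $\|x+v\|^2\le\|x\|^2+2\langle v,x+v\rangle$ with $v=\delta_n(h(\tilde t)-\tilde t)$, and then the identity for the squared norm of a convex combination. This gives
$$\begin{aligned}\alpha_{n+1}&\le\delta_nk\|d_n-\tilde t\|^2+(1-\delta_n)\|u_n-\tilde t\|^2-\beta_n\lambda_n\|Mu_n-u_n\|^2+2\delta_n\langle h(\tilde t)-\tilde t,t_{n+1}-\tilde t\rangle\\&\le\big(1-(1-k)\delta_n\big)\alpha_n-\Delta_n+\delta_n\big(2\langle h(\tilde t)-\tilde t,t_{n+1}-\tilde t\rangle+o(1)\big),\end{aligned}\tag{4.1}$$
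where
$$\Delta_n=(1-\delta_n)\kappa\big(\|c_n-z_n\|^2+\|u_n-z_n\|^2\big)+\beta_n\lambda_n\|Mu_n-u_n\|^2.$$

Take a subsequence with $\liminf_j(\alpha_{n_j+1}-\alpha_{n_j})\ge0$. By (4.1), $\Delta_{n_j}\to0$. So the vectors $c_n-z_n$, $u_n-z_n$, $Mu_n-u_n$ and $t_{n+1}-u_n$ tend to zero along it. Also
$$\frac{c_n-z_n}{r_n}-Gc_n+Gz_n\in(B+G)z_n,\tag{4.2}$$
and the left side tends to zero along the subsequence. By the closedness facts in Section 2, every weak cluster point of $\{t_{n_j+1}\}$ lies in $\Omega$. Since $\tilde t=P_\Omega h(\tilde t)$, we obtain
$$\limsup_j\langle h(\tilde t)-\tilde t,t_{n_j+1}-\tilde t\rangle\le0.$$
Lemma 2.4 now gives $\alpha_n\to0$.

For the plain iteration, (3.4) shows that $\|t_n-p\|$ converges for each solution $p$, and that $t_n-z_n\to0$. By (4.2), all weak cluster points are solutions. Opial's lemma [3] completes the proof. □

For the converse we show that the cycle of Lemma 3.4 is attracting, so that it survives the inertial and viscosity terms.

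**Theorem 4.2.** *Let $\chi\in(0,1)$ and $\chi\sigma(B)>1$, where $\sigma(B)=\infty$ is allowed. There is $N\ge3$ such that the following holds for every sufficiently large $r$.*

*There exist a Lipschitz, strongly monotone $G:H_N\to H_N$ and pairwise disjoint closed balls $O_1,\dots,O_N$, none of which contains the unique point of $GMEP(T_N,\psi_N,G)$. Moreover, for $M=I$ and any contraction $h$ on $H_N$, there are $\eta>0$ and a nonempty open set $V$ such that, if*
$$t_1\in V,\qquad|r_1-r|+\sum_n\tau_n\le\eta,\qquad\sup_n\delta_n\le\eta,\qquad\sup_n\epsilon_n\le\eta,\tag{4.3}$$
*then Algorithm 3.1 satisfies $t_n\in O_{n\bmod N}$ for all $n\ge1$. This holds for all $t_0$, $A$, $D$ and $\rho_n\ge0$, and also for the plain iteration with rule (3.1). In particular, $\{t_n\}$ does not converge weakly, and no subsequence converges weakly to the solution.*

*Proof.* Inequality (2.2) with $\sigma=1/\chi$ fails for some triple $(p,p^*)$, $(z,z^*)$, $(u,u^*)$. Replace $B$ by $B(\cdot+p)-p^*$, and make the corresponding translation of $G$ and of the other mappings. This only translates the iterates. So we may assume $p=p^*=0$, and Lemma 3.4 applies.

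The unique solution is $0$. Let $O_j$ be the closed ball of radius $\varrho$ about $X_j$, and put $a=r\mu\in(0,\frac14]$. Denote by $Z(c,s)$ and $U(c,s)$ the two points produced by (1.2) from $c$ with step $s$.

*Part 1: the cycle is attracting.* Let $c=X_j+\xi\in O_j$, and put
$$\zeta=Z(c,r)-Z_j,\qquad\upsilon=U(c,r)-X_{j+1}.$$
By Lemma 3.4(i),
$$c-rGc=(X_j-rGX_j)+(1-a)\xi.\tag{4.4}$$
Hence $\|\zeta\|\le\varrho$. Using Lemma 3.4(i) again,
$$c-rGZ(c,r)=(X_j-rGZ_j)+\xi-a\zeta.\tag{4.5}$$

The space $H_N$ has $N+1$ blocks, namely the $N$ copies of $H$ and $\mathbb R^N$. The resolvent is firmly nonexpansive on each block separately. In any block $i$, (4.4) gives $\|\zeta^i\|^2\le\langle\xi^i,\zeta^i\rangle$, and therefore $\|\xi^i-\zeta^i\|\le\|\xi^i\|$. Then (4.5) gives
$$\|\upsilon^i\|^2\le\|\xi^i-a\zeta^i\|^2\le\|\xi^i\|^2-a\|\zeta^i\|^2.\tag{4.6}$$

Now consider a block $i\ne j$, possibly the block $\mathbb R^N$. By Lemma 3.4(ii), the two bracketed points in (4.4) and (4.5) agree in this block, and so do $Z_j$ and $X_{j+1}$. Thus
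$$\|\upsilon^i-\zeta^i\|\le a\|\xi^i-\zeta^i\|\le\tfrac14\|\xi^i\|.$$
If $\|\zeta^i\|\le\frac12\|\xi^i\|$, this gives $\|\upsilon^i\|\le\frac34\|\xi^i\|$. Otherwise (4.6) gives $\|\upsilon^i\|^2\le(1-a/4)\|\xi^i\|^2$. With $q=(1-a/4)^{1/4}<1$, we conclude that
$$\|\upsilon^j\|\le\|\xi^j\|,\qquad\|\upsilon^i\|\le q^2\|\xi^i\|\quad(i\ne j).$$

Define equivalent norms on $H_N$ by
$$|\xi|_j=\max\Big\{\|\xi^j\|,\ q\max_{i\ne j}\|\xi^i\|\Big\}\le\|\xi\|.$$
The preceding bounds give
$$|U(c,r)-X_{j+1}|_{j+1}\le q\,|c-X_j|_j\qquad(c\in O_j).\tag{4.7}$$

*Part 2: the step size never decreases.* By (2.1) and the Lipschitz continuity of $G$, the maps $Z$ and $U$ are Lipschitz on bounded subsets of $H_N\times[r/2,2r]$. By Lemma 3.4(iii), there is $\varrho_1\in(0,\min\{\varrho,r/2\})$ such that
$$2s'\langle Gc-GZ,U-Z\rangle<\chi\big(\|c-Z\|^2+\|U-Z\|^2\big),\qquad Z=Z(c,s),\quad U=U(c,s),\tag{4.8}$$
whenever $\|c-X_j\|\le2\varrho_1$ for some $j$ and $|s-r|,|s'-r|\le\varrho_1$.

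Choose $\varrho_2>0$ so that each set $V_j=\{c:|c-X_j|_j<\varrho_2\}$ lies in the ball of radius $\varrho_1$ about $X_j$. Put $V=V_1$ and let $\eta\le\varrho_1$.

We prove by induction that $t_n\in V_n$ and $r_n=r_1+\sum_{i<n}\tau_i$. Suppose that both hold for $n$. Then $\|c_n-X_n\|\le2\varrho_1$. Inequality (4.8) with $s=r_n$ and $s'=r_n+\tau_n$ shows that (3.1) returns $r_{n+1}=r_n+\tau_n$.

The points $c_n$, $d_n$, $u_n$ lie in a bounded set that does not depend on $n$ or $\eta$. Hence
$$\|t_{n+1}-U(t_n,r)\|\le\delta_n\|h(d_n)-u_n\|+\|U(c_n,r_n)-U(t_n,r)\|\le K_0\eta,$$
where $K_0$ does not depend on $n$ or $\eta$. If $K_0\eta<(1-q)\varrho_2$, then (4.7) gives $t_{n+1}\in V_{n+1}$. This completes the induction. The plain iteration is the case $\delta_n=\epsilon_n=0$.

The last assertion holds because closed balls are weakly closed. □

Any sequences satisfying (a)–(d) meet the bounds in (4.3), with $r_1=r$, after finitely many of their terms are deleted.

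Call $\chi\in(0,1)$ *admissible* for $(T,\psi)$ if Algorithm 3.1 converges strongly to a point of $\Omega$ on every product $(T_N,\psi_N)$, for all initial data and all choices of mappings and parameters allowed in Section 3.

**Corollary 4.3.** *Under Assumption 2.1, a number $\chi\in(0,1)$ is admissible for $(T,\psi)$ if and only if*
$$\chi\,\sigma(B)\le1.$$
*In particular:*

*(i) some $\chi$ is admissible if and only if $B$ is angle-bounded;*

*(ii) every $\chi\in(0,1)$ is admissible if and only if $B$ is 3-cyclically monotone;*

*(iii) if $\psi=0$ and $T(x,y)=\langle Ex,y-x\rangle$, then every $\chi\in(0,1)$ is admissible if and only if $T$ is 2-monotone.*

*Proof.* Combine Theorem 4.1, the inequality $\sigma(B_N)\le\sigma(B)$, Theorem 4.2 and Lemma 2.2(i). □

Theorem 4.2 places no bound on $rL$. The last theorem shows that the angle constant also governs the case of small $rL$.

**Theorem 4.4.** *Consider the plain iteration with a constant step.*

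*(i) Let $\omega>2\sqrt2$. For every sufficiently large $\sigma$ there are monotone linear maps $B,G$ on $\mathbb R^4$, with $\sigma(B)=\sigma$ and $\|G\|<\omega/\sqrt\sigma$, for which the iteration with $r=1$ has an unbounded orbit.*

*(ii) Let $B$ be a monotone $d\times d$ matrix with $\sigma(B)=\infty$. For every sufficiently small $r>0$ there is a skew-symmetric $G$ on $\mathbb R^d\times\mathbb R^d$, with $\|G\|\le\|B\|+1$, for which the iteration applied to $B\times B$ and $G$ has an unbounded orbit.*

*Proof.* We identify $\mathbb R^d\times\mathbb R^d$ with $\mathbb C^d$, use complex matrices, and first absorb $r$ into $B$ and $G$. Put
$$Y=B+G,\qquad R=(I+B)^{-1},\qquad\Lambda=I+B-G,$$
and suppose that $\Lambda$ is invertible. Step (1.2) gives $z=c-RYc$ and $u=z+RG(c-z)=c-R\Lambda RYc$. Therefore
$$u=(I-W^{-1}Y)c,\qquad W=(\Lambda+G)\Lambda^{-1}(\Lambda+G)=I+Y+G\Lambda^{-1}G.$$
It suffices to find an eigenvalue $\mu$ of $W^{-1}Y$ with $|1-\mu|>1$.

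In both parts the matrices depend smoothly on a parameter $s\to0$. With respect to a fixed splitting $\mathbb Cv\oplus v^\perp$, we will have $Y=\operatorname{diag}(f,Y')$ with $f$ scalar. At $s=0$ we will have $f=0$ and $W_{11}\ne0$, with $Y'$ and $\Lambda$ invertible.

In this situation $W^{-1}Y$ has an eigenvalue $\mu\to0$. Taking the Schur complement in $\det(Y-\mu W)=0$ gives
$$f=\mu W_{11}+\mu^2W_{12}(Y'-\mu W_{22})^{-1}W_{21}.$$
Hence $\mu=O(|f|)$ and
$$\mu=\frac f{W_{11}}+O\big(|f|^2\|W_{12}\|\|W_{21}\|\big).\tag{4.9}$$

(i) Fix $b$ with $1/(4\omega^2)<b<1/32$. On $\mathbb C^2$, for small $s>0$, let
$$B=\begin{pmatrix}bs^4&s\\-s&1-2\mathrm i\end{pmatrix},\qquad G=\begin{pmatrix}\mathrm is^2/4&-s\\s&0\end{pmatrix}.$$
Here $B^+=\operatorname{diag}(bs^4,1)$ and $G$ is skew-Hermitian, so both maps are monotone. We have $Y=\operatorname{diag}(f,1-2\mathrm i)$ with $f=bs^4+\mathrm is^2/4$. Moreover $W_{12},W_{21}=O(s^2)$ and
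$$W_{11}=1+\frac{\mathrm is^2}4-\frac{s^2}{2-2\mathrm i}+O(s^3)=1-\frac{s^2}4+O(s^3).$$
By (4.9),
$$\mu=bs^4+\mathrm i\Big(\frac{s^2}4+\frac{s^4}{16}\Big)+O(s^5),\qquad|1-\mu|^2=1+\Big(\frac1{16}-2b\Big)s^4+O(s^5).$$
So $|1-\mu|>1$ for small $s$.

By Lemma 2.2(ii), $\sigma(B)$ is continuous in $s>0$ and equals $(1+o(1))/(4bs^2)$. It therefore takes every sufficiently large value. Since $\|G\|=(1+o(1))s$, we have $\|G\|\sqrt{\sigma(B)}\to1/(2\sqrt b)<\omega$.

(ii) By Lemma 2.2(iii) there is a real unit vector $v$ with $B^+v=0$ and $y=B^-v\ne0$. Note that $y\perp v$. For $0\le s\le1$ put
$$G_s=-B^-+\mathrm i(I-vv^{\mathsf T})+\mathrm is\,vv^{\mathsf T}.$$
This matrix is skew-Hermitian and has norm at most $\|B\|+1$.

Apply the preceding discussion to $rB$ and $rG_s$. Then $f=\mathrm irs$, and $Y'=r(B^++\mathrm iI)|_{v^\perp}$ is invertible. At $s=0$ we have $G_0v=-y$, so
$$W_{11}=1-r^2y^{\mathsf T}\Lambda^{-1}y,\qquad\Lambda^{-1}=I-r(B-G_0)+O(r^2).$$
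Hence $\operatorname{Im}W_{11}=-r^3\|y\|^2+O(r^4)$, which is negative for small $r$. Fix such an $r$ and let $s\downarrow0$. By (4.9),
$$\operatorname{Re}\mu=rs\,\frac{\operatorname{Im}W_{11}}{|W_{11}|^2}\Big|_{s=0}+O(s^2)<0.$$
Thus $|1-\mu|>1$. □

**Remark 4.1.** Regime (II) guarantees convergence up to $rL=(\sqrt2-o(1))/\sqrt\sigma$, and Theorem 4.4(i) gives divergence at $(2\sqrt2+o(1))/\sqrt\sigma$. We have not determined the exact constant between these two values. For matrices, regime (II) and Theorem 4.4(ii) show that $B\times B$ has a positive safe range of $rL$ exactly when $\ker B^+\subset\ker B^-$. This is the paramonotonicity of $B$ (see [2]).

## 5 Examples

**Example 5.1.** Over the class of all operators with a given angle constant, the threshold is already sharp in the plane, with linear data and without products.

Let $\chi\in(0,1)$ and $\sigma>1/\chi$. Choose $m$ with $2/\sigma<m<2\chi$. For $\varepsilon>0$ let $C=\mathbb R^2$, $\psi=0$ and $T(x,y)=\langle Bx,y-x\rangle$, where
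$$B=m\begin{pmatrix}\sigma&(1-2\sigma)/\varepsilon\\2\sigma/\varepsilon&1/\varepsilon^2\end{pmatrix}.$$
Lemma 2.2(ii) gives $\sigma(B)=\sigma$. Put $c=(-1,0)$, $z=(1,-\varepsilon)$ and $u=(1,0)$. Define a linear map $G$ by
$$Gc=c-z-Bz,\qquad Gz=c-u-Bu.$$
With $y=c-z$ and $\nu=\sigma m-2>0$, direct calculation gives
$$\langle Gz,z\rangle=\nu,\qquad\langle Gy,y\rangle=(4\sigma-1)m+\varepsilon^2,\qquad\langle Gz,y\rangle+\langle Gy,z\rangle=-2\nu-\varepsilon^2.$$
Since $(4\sigma-1)m>\nu$, the map $G$ is strongly monotone for small $\varepsilon$. For small $\varepsilon$ we also have
$$2\langle Gc-Gz,u-z\rangle=2m+2\varepsilon^2<\chi(4+2\varepsilon^2)=\chi(\|c-z\|^2+\|u-z\|^2).$$
With $r_1=1$, $\tau_n=0$ and $t_1=c$, rule (3.1) keeps $r_n=1$. The plain iteration then alternates between $(-1,0)$ and $(1,0)$, while the solution is $0$.

For instance, $\sigma=2$, $m=\frac32$ and $\varepsilon=\frac12$ give
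$$B=\begin{pmatrix}3&-9\\12&6\end{pmatrix},\qquad G=\begin{pmatrix}19/2&29\\17/2&41\end{pmatrix},$$
and the cycle occurs for every $\chi\in[\frac79,1)$.

**Example 5.2.** Let $C=\mathbb R^2$, $\psi=0$ and $T(x,y)=\langle(I+\beta J)x,y-x\rangle$, where $J$ is the rotation by a right angle. Then $\sigma(B)=(1+\beta^2)/4$, so $T$ is 2-monotone only for $|\beta|\le\sqrt3$. By Corollary 4.3, a number $\chi\in(0,1)$ is admissible exactly when $\chi\le4/(1+\beta^2)$. Thus the value $\chi=0.4$ used in the experiments of [5] is admissible exactly for $|\beta|\le3$.

For the bilinear bifunction $T(x,y)=\langle Jx,y-x\rangle$, Lemma 2.2(iii) shows that no $\chi$ is admissible.

**Example 5.3.** Let $T(x,y)=\langle Ex,y-x\rangle$, where $E$ is $\mu$-strongly monotone and $L_E$-Lipschitz. Let $\psi(x,y)=\varphi(x)$, where $\varphi$ is convex and lower semicontinuous on $C$. Then
$$\langle Eu-Ep,p-z\rangle\le L_E\|u-z\|\|p-z\|-\mu\|p-z\|^2\le\frac{L_E^2}{4\mu^2}\langle Eu-Ez,u-z\rangle.$$
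The operator $B$ is the sum of $E$ and a subdifferential, so $\sigma(B)\le\max\{1,L_E^2/(4\mu^2)\}$. Hence every $\chi\in(0,1)$ with $\chi\le4\mu^2/L_E^2$ is admissible, whether or not $T$ is 2-monotone.

## References

[1] J.-B. Baillon, G. Haddad (1977), Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Israel J. Math. **26**, 137–150.

[2] H.H. Bauschke, X. Wang, L. Yao (2012), Rectangularity and paramonotonicity of maximally monotone operators. arXiv:1201.4220.

[3] H.H. Bauschke, P.L. Combettes (2017), Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, Cham.

[4] E. Blum, W. Oettli (1994), From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145.

[5] A. Bnouhachem (2025), An extragradient algorithm with double inertial extrapolations for generalized mixed equilibrium problem and fixed point problem of nonexpansive mappings. Minimax Theory Appl. **10**(2), 22–44.

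[6] H. Brézis, F.E. Browder (1975), Nonlinear integral equations and systems of Hammerstein type. Adv. Math. **18**, 115–147.

[7] P.L. Combettes, S.A. Hirstoaga (2005), Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136.

[8] M. Farid (2021), Two algorithms for solving mixed equilibrium problems and fixed point problems in Hilbert spaces. Ann. Univ. Ferrara **67**, 253–268.

[9] B. Goujaud, A. Dieuleveut, A. Taylor (2023), Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett. **7**, 2485–2490.

[10] S. Husain, M. Asad (2024), An inertial subgradient extragradient algorithm for modified variational inclusion problem and mixed equilibrium problem in real Hilbert space. Ann. Univ. Ferrara **70**, 107–125.

[11] G.M. Korpelevich (1976), The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody **12**, 747–756.

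[12] H. Liu, J. Yang (2020), Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508.

[13] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson (2020), Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271.

[14] S. Saejung, P. Yotkaew (2012), Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750.

[15] Q. Tran-Dinh (2023), Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192.

[16] Q. Tran-Dinh, N. Nguyen-Trung (2024), Revisiting extragradient-type methods, Part 1: generalizations and sublinear convergence rates. arXiv:2409.16859.

[17] P. Tseng (2000), A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446.

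[18] M. Upadhyaya, P. Latafat, P. Giselsson (2025), A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv:2502.00119.
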